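# Learning Influence Adoption Without Observing the Network

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning which nodes of a network have adopted an influence when transmissions are random and unobserved. We show that in the independent cascade model, knowing the transmission probabilities is nearly as useful as seeing the realized network. Suppose a contact tracer, who sees every live edge, needs $U$ tests to determine the states of $m$ given nodes. Then a learner who sees no edges predicts these states with at most $U\cdot e^{O(\sqrt{\log(em/U)})}$ mistakes. This holds in every network, with no assumption on stability or width, and it extends to heterogeneous nodes. Consequently, the optimal worst-case error rates with and without access to the realized network agree up to a subpolynomial factor, which we show is unavoidable. The proof rests on a new correlation inequality for percolation on arbitrary graphs.

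## 1 Introduction

Suppose a health authority wants to know who has been infected in an outbreak, and can test only a few people. With a perfect record of which contacts were able to transmit the disease, it could skip many tests: anyone downstream of an infected person is infected, and anyone upstream of a healthy person is healthy. Such a record is rarely available. At best, the authority knows how *likely* each contact was to transmit.

Conitzer, Panigrahi, and Zhang (2020, 2022) formulated this task as a learning problem. For a known network, they showed that the sample complexity is governed by its *width*, the largest number of nodes none of which reaches another. For an unobserved random network, their bounds require *stability*: two independent outbreaks from the same source must nearly coincide. They also show that for general distributions over networks, some such assumption is needed.

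Both conditions are restrictive. One unreliable edge between two communities destroys stability, and a small fraction of isolated nodes makes the width linear in the population. This raises a question that makes sense for every network:

*How much does a learner lose by not seeing which transmissions occurred?*

### 1.1 Our Contributions

We answer this question for the independent cascade model. All our bounds involve one rate function, which for small $x$ is
$$\varphi(x)=x\cdot e^{\Theta(\sqrt{\log(1/x)})}=x^{1-o(1)}.$$

**Competing with a contact tracer.** Our benchmark sees the realized network, and tests a node only if its state does not follow from earlier ones. If it uses $U$ tests on $m$ nodes, then with probability $1-\delta$, our learner makes at most
$$m\,\varphi\!\left(\frac{U+\ln(e/\delta)}{m}\right)+O(d_s\log n)$$
mistakes. Here $n$ is the number of nodes and $d_s$ is the VC dimension of the susceptibility class. The bound holds for every fixed sequence of nodes, and simultaneously for all sets of generators. For i.i.d. samples, dividing by $m$ gives the error rate.

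For example, take an undirected homogeneous network in which $k$ components contain all but an $\eta$ fraction of the population. The expected error is at most $\varphi(k/m+\eta)$, however many small components there are and however much the large ones vary.

**Hidden versus observed networks.** For any network, let $e_{\rm obs}(m)$ and $e_{\rm hid}(m)$ be the optimal worst-case error rates from $m$ samples, with and without the realized network. We prove that
$$e_{\rm obs}(m)\le e_{\rm hid}(m)\le\varphi\big(e_{\rm obs}(m)+1/m\big).$$

**Tightness.** There are networks with $e_{\rm obs}(m)=O(1/m)$ and $e_{\rm hid}(m)\ge e^{\Omega(\sqrt{\log m})}/m$. So $\varphi$ is optimal up to the constant in its exponent.

Independence of the edges is essential. If the nodes are split uniformly at random into two cliques, the tracer needs two tests, while a learner needs $\Omega(n)$ samples.

### 1.2 Further Related Work

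**Influence propagation.** We use the live-edge form of the independent cascade model (Kempe, Kleinberg, and Tardos 2003). The results closest to ours are Corollaries 16 and 17 of Conitzer, Panigrahi, and Zhang (2022). They allow correlated edges, but apply only to error rates above the stability parameter. Shinoda, Sakurai, and Oyama (2022) study multi-valued opinions.

**Percolation.** Our inequality is proved by the vertex-deletion induction of van den Berg and Kahn (2001) and van den Berg, Häggström, and Kahn (2006). They run it on two copies of a network, using the theorem of Ahlswede and Daykin (1978). We run it on two copies per sampled node. Gladkov (2024) proves other restrictions on the connection patterns that independent edges can produce among a few terminals.

**Learning theory.** The tracer is the selective sampler of Cohn, Atlas, and Ladner (1994), applied to the realized network. Our learner uses the halving argument and an online-to-batch conversion (Littlestone 1988, 1989).

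## 2 Preliminaries

### 2.1 Useful Tools from Percolation Theory

An *independent cascade network* on $V$ is a random directed graph $G$ in which each edge $e$ is present, or *live*, independently with a known probability $p_e\in[0,1]$. We write $A\to B$ if some node of $A$ reaches some node of $B$, where every node reaches itself. We write $A+v$ and $A-v$ for adding and removing a node.

**Lemma 1** (Harris 1960)**.** *Two increasing events are positively correlated, as are two decreasing events. An increasing and a decreasing event are negatively correlated.*

**Lemma 2** (van den Berg, Häggström, and Kahn 2006, Theorem 3.2)**.** *Let $C_P$ be the set of edges on live paths starting in $P$. Conditioned on $P\not\to N$, any two increasing functions of $C_P$ are positively correlated.*

Their statement has one source. The version for sets follows by joining a new source to $P$ with sure edges.

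The next lemma is a variant of the $2t$ functions theorem of Rinott and Saks (1993) and Aharoni and Keich (1996). We prove it in Appendix A.

**Lemma 3.** *Let $J$ be a random subset of a finite set, containing each element independently. Fix a map from $\{0,1\}^t$ to itself that preserves the number of ones. Given sets $J_1,\dots,J_t$, apply this map to the membership vector of each element to obtain $J_1^*,\dots,J_t^*$. If nonnegative functions satisfy $\prod_i\alpha_i(J_i)\le\prod_i\beta_i(J_i^*)$ for all $J_1,\dots,J_t$, then $\prod_i\mathbb E\alpha_i(J)\le\prod_i\mathbb E\beta_i(J)$.*

### 2.2 The Rate Function

Let
$$\varphi(x)=\inf_{0<\gamma\le1}e^{C/\gamma}x^{1-\gamma},$$
where $C$ is an absolute constant that may grow from one occurrence to the next. This function is concave and nondecreasing. It equals $x\,e^{2\sqrt{C\ln(1/x)}}$ for $x\le e^{-C}$, and $e^C$ otherwise.

For $x\le1$, increasing $C$ absorbs constant factors, and gives $x\ln(e/x)\le\varphi(x)$ and $\varphi(\varphi(x))\le\varphi(x)$. For the last fact, use $\gamma/2$ in both infima on the left.

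## 3 Learning in Hidden Networks

**The propagation model.** We follow Conitzer, Panigrahi, and Zhang (2022). An unknown concept in a class $\mathcal H_s$ of VC dimension $d_s$ determines the set $V_s$ of susceptible nodes. Then $G$ is drawn. A susceptible node has label 1 if a generator reaches it, and all other nodes have label 0. Reachability refers to $G[V_s]$ under *symptomatic* spread, and to $G$ under *asymptomatic* spread. We allow any set of generators, even one chosen after $G$ is drawn.

**The learning problem.** A sequence $v_1,\dots,v_m$ is fixed independently of $G$ and presented one node at a time. The learner knows $\mathcal H_s$ and the probabilities $p_e$. It predicts each label and is then told the answer.

**Definition 4** (Contact Tracer)**.** The tracer knows $G$ and $V_s$, and skips insusceptible nodes. It labels a susceptible node 1 if the node is reachable from one it has labeled 1, and 0 if the node reaches one it has labeled 0. Otherwise it *tests* the node. Let $U$ be the number of tests.

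Our learner simulates the tracer. Draw a candidate for $V_s$ uniformly from those allowed by $\mathcal H_s$, draw a fresh network, and run the tracer with each test answered by a fair coin. Let $Q$ be the distribution of the resulting label sequence. The learner predicts the label that is more likely under $Q$ given the labels so far. This requires no knowledge of future nodes.

**Theorem 5.** *Fix an independent cascade network, either spread model, a susceptibility concept, and a sequence of $m$ nodes. With probability at least $1-\delta$ over $G$, for every set of generators, the learner makes at most*
$$m\,\varphi\!\left(\frac{U+\ln(e/\delta)}{m}\right)+d_s\log_2(n+1)$$
*mistakes. The same holds for undirected networks with independent edges.*

**Corollary 6.** *Given $m$ labeled i.i.d. samples from any distribution $\mathcal D$ over $V$, one can output a hypothesis whose error is, with probability at least $1-\delta$, at most*
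$$\varphi\!\left(\frac{U+\ln(e/\delta)}{m}\right)+O\!\left(\frac{d_s\log n}{m}\right).$$
*Its expected error is at most $\varphi((\mathbb EU+1)/m)+O(d_s\log n/m)$.*

All proofs are in the appendices, and we outline the argument here. The tested nodes compress the labels, but decompressing them requires $G$. We must show that once the tested nodes are fixed, the remaining labels have little entropy.

Let $P$ and $N$ be the nodes known to have labels 1 and 0, and let $v$ be a new node. Conditioned on $P\not\to N$, exactly one of three things happens: $P\to v$, or $v\to N$, or neither. Call their probabilities $q_+$, $q_-$ and $q_0$. The learner falls behind the tracer when $q_+$ and $q_-$ are both substantial while $q_0$ is tiny. Our key lemma says that each such node makes the event $P\not\to N$ less likely, and that these costs add up, even when the nodes share edges.

**Lemma 7** (Blocking Inequality)**.** *Suppose $Z=\Pr[P\not\to N]>0$. For $v\in N$, define $q_+(v),q_-(v),q_0(v)$ with respect to the pair $(P,N-v)$. Then*
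$$\sum_{v\in N}\ln\left(1+\frac{q_+(v)^2}{q_0(v)}\right)\le2\ln\frac1Z,$$
*where terms with $q_+(v)=0$ are zero.*

Reversing all edges gives the same bound for $\sum_{v\in P}\ln(1+q_-(v)^2/q_0(v))$, with respect to the pairs $(P-v,N)$.

On average, $\ln(1/Z)$ is roughly at most the entropy of the labels seen so far. So Lemma 7 bounds the growth of this entropy in terms of its current value. Solving the resulting recurrence gives the following.

**Lemma 8** (Entropy Bound)**.** *Let $S,R,T\subseteq V$ be disjoint, with $|T|\le m$. For $X\subseteq T$, let*
$$\tau(X)=\Pr[\,S\not\to R,\ \ S\to v\ \ \forall v\in X,\ \ v\to R\ \ \forall v\in T\setminus X\,].$$
*If $K\ge1$ and a distribution $\pi$ on subsets of $T$ satisfies $\pi\le e^K\tau$, then its entropy is at most $m\,\varphi(K/m)$.*

## 4 Hidden versus Observed Networks

The tracer is only one way to use the realized network. We now compare against all of them. Fix a homogeneous network, so that $V_s=V$. An adversary chooses $\mathcal D$, then $G$ is drawn, then the adversary chooses the generators, and finally $m$ samples are drawn. Let $e_{\rm obs}(m)$ be the minimax expected error of learners that see $G$, and $e_{\rm hid}(m)$ that of learners that do not.

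**Theorem 9.** *For every independent cascade network and every $m$,*
$$e_{\rm obs}(m)\le e_{\rm hid}(m)\le\varphi\big(e_{\rm obs}(m)+1/m\big).$$

One might expect the true loss to be a constant or a logarithm. The next theorem shows that the loss in Corollary 6 and Theorem 9 is necessary, and hence so is the loss in Theorem 5.

**Theorem 10.** *For every large $m$, there is an independent cascade network in which $e_{\rm obs}(m)\le4/m$ and $\mathbb EU=O(\log m)$ on i.i.d. samples, while $e_{\rm hid}(m)\ge e^{\Omega(\sqrt{\log m})}/m$. The lower bound holds even for a known distribution and a single known generator.*

The construction alternates series and parallel composition, in the manner of Moore and Shannon (1956). Each parallel step doubles the number of places at which the outbreak stops, and each series step hides where they are.

## 5 Conclusion

In the independent cascade model, what can be deduced from the realized network can be predicted without it, at a subpolynomial cost that we determine. Two limitations suggest further work. First, our learner is not known to run in polynomial time, since it compares conditional probabilities under $Q$. Second, Theorem 9 lets the generators depend on $G$. Our upper bounds cover generators fixed in advance, but we do not know whether the equivalence persists when both learners face only that weaker adversary.

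## A Omitted Proofs from Section 2

*Proof of Lemma 3.* First let the ground set be one element, included with probability $p$. Put $a_i(1)=p\,\alpha_i(1)$ and $a_i(0)=(1-p)\alpha_i(0)$, and define $b_i$ from $\beta_i$ likewise. Since the map preserves the number of ones, for every real $\xi$,
$$\prod_i\max\{a_i(0),e^\xi a_i(1)\}\le\prod_i\max\{b_i(0),e^\xi b_i(1)\}.$$
If $\xi$ has the standard logistic distribution, then $\mathbb E\ln\max\{s,e^\xi s'\}=\ln(s+s')$. Taking logarithms and expectations proves this case.

In general, fix the memberships of all elements but one, and average out that element using the case just proved. The averaged functions satisfy the hypothesis on a smaller ground set, so induction applies. □

## B Omitted Proofs from Section 3

*Proof of Lemma 7.* For $v\in N$, define
$$Z_v=\Pr[P+v\not\to N-v],\qquad Z_v^+=\Pr[P\to v,\ P\not\to N-v],\qquad Z_v^0=Z_v-Z_v^+.$$
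Thus $Z_v^0=\Pr[P+v\not\to N-v,\ P\not\to N]$, and $Z_v^0\ge Z_vZ$ by Lemma 1. Consider only nodes with $q_+(v)>0$. For these, $Z_v^0>0$ and
$$\theta_v:=\frac{Z_v^+Z_v}{Z\,Z_v^0}=\frac{q_+(1-q_-)}{(1-q_+)\,q_0}\ge\frac{q_+^2}{q_0}.$$
We show that every set $A$ of such nodes satisfies
$$\prod_{v\in A}\theta_v\le Z^{-2}\,\Pr[\text{the nodes of }N\text{ reached from }P\text{ are exactly }A].\tag{1}$$
Summing over $A$ gives $\prod_v(1+\theta_v)\le Z^{-2}$, which proves the lemma.

For $A=\emptyset$, (1) says $Z\le1$. For $|A|=1$, it follows from $Z_v^0\ge Z_vZ$. So let $A=\{v_1,\dots,v_r\}$ with $r\ge2$, and put $P_i=P+v_i$.

**Notation.** Below, a target set is always intersected with the vertex set of the graph in question. Define
$$z_W(S,B)=\Pr[S\not\to B\text{ in }G[W]],$$
$$z^+_W(D,B)=\Pr[P\not\to B\text{ and }P\to v\ \forall v\in D,\text{ in }G[W]].$$
Let $y\in B\cap W$, and let $J$ be the set of tails of live edges entering $y$. Then
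$$z_W(S,B)=\mathbb E\,z_{W-y}(S,B\cup J),\qquad z_W^+(D,B)=\mathbb E\,z^+_{W-y}(D,B\cup J),\tag{2}$$
provided $y\notin S$ and $y\notin P\cup D$, respectively.

Next, let $I$ be the set of nodes that reach $B$ in $G[W]$, and let $G'$ be an independent copy of $G$. Define
$$F_i(W,W_0;B,M)=\Pr\big[I\cap P_i=\emptyset,\text{ and }P\not\to M\text{ in }G'[W_0\setminus I]\big].$$
This is nonincreasing in $M$, and equals $z_W(P_i,B)$ when $M=\emptyset$.

**Step 1.** A *state* consists of a set $W_0\supseteq P$, sets $W_i\supseteq W_0+v_i$ and $B_i,B_i'\subseteq W_i$ for $i\in[r]$, and sets $W_0\supseteq M_1\supseteq\dots\supseteq M_{r-1}$, such that

$(*)$ each node of $M_j$ lies in $B_i\cap B_i'$ for at least $j$ indices $i$.

We claim that every state satisfies
$$\prod_{i=1}^r z_{W_i}(P_i,B_i)\,z_{W_i}(P_i,B_i')\le\Phi:=\prod_{j=1}^{r-2}z_{W_0}(P,M_j)\prod_{i=1}^rF_i(W_i,W_0;B_i\cup B_i',M_{r-1}).\tag{3}$$
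We induct on $|W_0|$. If $M_1=\emptyset$, (3) is Lemma 1 applied for each $i$.

Otherwise, let $s$ be the largest index with $M_s\ne\emptyset$. Pick $y\in M_s$ and a set $\mathcal I$ of $s$ indices with $y\in B_i\cap B_i'$. If $y\in P_i$ for some $i\in\mathcal I$, the left side of (3) is zero, so assume not.

Given arbitrary sets $J_i,J_i'$ for $i\in\mathcal I$, let $J^{(j)}$ be the set of nodes lying in $J_i\cap J_i'$ for at least $j$ indices $i\in\mathcal I$. The transformation
$$(J_i,J_i')_{i\in\mathcal I}\ \longmapsto\ \big((J_i\cup J_i')_{i\in\mathcal I},\ J^{(1)},\dots,J^{(s)}\big)$$
acts node by node, and preserves the number of sets containing each node. Form a new state as follows.

- Delete $y$ from $W_0$, and from $W_i$ for $i\in\mathcal I$.
- For $i\in\mathcal I$, add $J_i$ to $B_i$ and $J_i'$ to $B_i'$.
- For $j\le s$, add $J^{(j)}$ to $M_j$.

After the target sets are intersected with their vertex sets, $(*)$ still holds. So the new state satisfies (3).

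We apply Lemma 3 to this inequality, with $J$ as in (2). By (2), each changed factor on the left has expectation equal to its old value. The factors on the right are of four kinds.

1. For $j\le\min(s,r-2)$, the $j$-th $z$-factor is a function of $J^{(j)}$. By (2), its expectation is its old value. The other $z$-factors equal 1.
2. For $i\in\mathcal I$, bound the new $F_i$ from above by restoring the old $M_{r-1}$. The result is a function of $J_i\cup J_i'$. Its expectation is the old $F_i$, because the old set $I$ is distributed as the new one plus $y$.
3. If $s<r-1$, then $M_{r-1}=\emptyset$, and $F_i$ is unchanged for $i\notin\mathcal I$.
4. If $s=r-1$, there is one $i\notin\mathcal I$, and its new $F_i$ is a function of $J^{(r-1)}$. Its expectation is at most the old value. To see this, condition on $I$. If $y\notin I$, apply (2) in $G'[W_0\setminus I]$. If $y\in I$, we have only enlarged the target set.

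Each of the $2s$ transformed sets feeds exactly one factor, and the unchanged factors are constants. Lemma 3 therefore gives (3) for the old state.

**Step 2.** Now take a state with $W_0=\dots=W_r=W$, and a further set $M_r\subseteq M_{r-1}$ satisfying $(*)$. We claim that
$$\prod_{i=1}^r z_W^+(\{v_i\},B_i)\,z_W(P_i,B_i')\le z_W^+(A,M_r)\,\Phi.\tag{4}$$
We induct on $|W|$. Suppose $M_r=\emptyset$, and let $g_i=\Pr[P\to v_i\text{ in }G[W]]$. Lemma 1 gives
$$z_W^+(\{v_i\},B_i)\le g_i\,z_W(P_i,B_i)\qquad\text{and}\qquad\prod_i g_i\le z_W^+(A,\emptyset),$$
so (4) follows from (3).

Otherwise pick $y\in M_r$. If $y\in P\cup A$, the left side is zero. If not, repeat the construction of Step 1 with $s=r$ and $\mathcal I=[r]$. All vertex sets remain equal, so the new state satisfies (4). The factors of $\Phi$ are handled as in cases 1 and 2. The set $J^{(r)}$ feeds the factor $z^+(A,\cdot)$, and $J^{(r-1)}$ feeds the constant function 1. Lemma 3 and (2) give (4).

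**Step 3.** Apply (4) with $W=V$, $B_i=B_i'=N-v_i$, $M_1=\dots=M_{r-1}=N$, and $M_r=N\setminus A$. Given $I$, no live edge enters $I$, and $G[V\setminus I]$ has its unconditional law. Hence $F_i=Z_{v_i}^0$, and (4) reads
$$\prod_{v\in A}Z_v^+Z_v\le z_V^+(A,N\setminus A)\;Z^{r-2}\prod_{v\in A}Z_v^0.$$
This is (1). □

*Proof of Lemma 8.* Entropies are in nats, and $h$ is the binary entropy. If $m\le e^4K$, the trivial bound $m$ suffices. So assume $L:=\sqrt{\ln(m/K)}\ge2$.

Draw $X\sim\pi$, and reveal the labels of $T$ in an independent, uniformly random order. Let $H_k$ be the entropy of the first $k$ labels given the order. At any time, let $P$ be $S$ together with the revealed nodes in $X$, and let $N$ be $R$ together with the other revealed nodes. Let $\mathcal A$ be the event that $S$ reaches every node of $P$, and $\mathcal B$ the event that every node of $N$ reaches $R$. Put
$$Z=\Pr[P\not\to N],\qquad Z^+=\Pr[P\not\to N,\ \mathcal A],\qquad Z^-=\Pr[P\not\to N,\ \mathcal B].$$

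**Three forecasts.** Given $P\not\to N$ and $C_P$, the probability of $\mathcal B$ is its probability in a fresh network with the nodes reached from $P$ deleted. This is decreasing in $C_P$, while $\mathcal A$ is increasing in $C_P$. By Lemma 2, $\mathcal A$ and $\mathcal B$ are negatively correlated given $P\not\to N$. Thus each of
$$Z^+,\qquad Z^-,\qquad Z^+Z^-/Z$$
is at least $\tau(X)\ge e^{-K}\pi(X)$ at the end. Each is at most 1 at the start.

Consider step $k$, which reveals a node $v$. Let $p$ be the conditional probability under $\pi$ that $v\in X$, and let $q_+,q_-,q_0$ refer to the current pair $(P,N)$. Put
$$a=\Pr[P\to v\mid P\not\to N,\mathcal A],\qquad b=\Pr[v\to N\mid P\not\to N,\mathcal B].$$
Lemma 2 and its edge-reversed form give $a\ge q_+$ and $b\ge q_-$. So $\alpha=\frac{1-a}{1-q_+}$ and $\beta=\frac{1-b}{1-q_-}$ lie in $[0,1]$.

According to whether $v\in X$ or not, $Z$ is multiplied by $1-q_-$ or by $1-q_+$. So the three quantities above are multiplied by the first or second entry of
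$$(a,\,1-a),\qquad(1-b,\,b),\qquad(a\beta,\,b\alpha),$$
respectively. Direct expansion shows that
$$1-a\beta-b\alpha=(1-\alpha)(1-\beta)+q_0\alpha\beta\ge q_0\alpha\beta.\tag{5}$$
For each of these three pairs $(s,s')$, consider
$$p\ln\frac ps+(1-p)\ln\frac{1-p}{s'}=p\,\psi\!\left(\frac sp\right)+(1-p)\,\psi\!\left(\frac{s'}{1-p}\right)+(1-s-s'),$$
where $\psi(z)=z-1-\ln z$. All three terms on the right are nonnegative. (If $p\in\{0,1\}$, only one multiplier occurs. It is well defined and at most 1, so the left side is still nonnegative.)

Let $\Delta_k\ge0$ be the sum of the left side over the three pairs. Telescoping, and using the initial and final bounds above, gives
$$\sum_k\mathbb E\Delta_k\le3K.\tag{6}$$

**Applying the blocking inequality.** Let
$$\lambda_k=(1-p)\ln(1+q_+^2/q_0)+p\ln(1+q_-^2/q_0).$$
Given $X$ and the set of the first $k$ nodes, the $k$-th node is uniform in that set. So Lemma 7 and its reversal give $\mathbb E\lambda_k\le\frac4k\,\mathbb E\ln(1/Z)$, where $Z$ is taken after step $k$.

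The events defining $\tau(X')$, for sets $X'$ consistent with the revealed labels, are disjoint, and each implies $P\not\to N$. Hence $Z$ is at least $e^{-K}$ times the $\pi$-probability of the revealed labels. Therefore
$$\mathbb E\lambda_k\le4(H_k+K)/k.\tag{7}$$

**A pointwise bound.** We claim that
$$h(p)\le\frac{5\lambda_k}L+128L^2e^{2L}\Delta_k+\frac{2K}m.\tag{8}$$
By symmetry, assume $p\le1/2$, so that $h(p)\le2p\ln(1/p)$. If $p\le(K/m)^2$, then $h(p)\le2\sqrt p\le2K/m$. Otherwise $h(p)\le4L^2p$, and (8) holds whenever $\Delta_k>pe^{-2L}/32$.

So suppose $\Delta_k\le pe^{-2L}/32$. Since $\psi(3/2)$ and $\psi(1/2)$ exceed $1/32$, we have $a\le3p/2\le3/4$ and $1-b\ge p/2$. Using $1-q_-=q_++q_0$, we get
$$\alpha\ge\frac14,\qquad\beta\ge\frac{p}{2(q_++q_0)},\qquad q_++q_0\ge\frac p2.$$
By (5), $q_0\alpha\beta\le\Delta_k$, and so $q_0/(q_++q_0)\le e^{-2L}/4$. Hence $q_+\ge3p/8$ and $q_+/q_0\ge3e^{2L}$, which gives
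$$\lambda_k\ge\tfrac12\ln(1+pe^{2L}).$$
If $p\ge e^{-L}$, then $\lambda_k\ge L/2$, and (8) follows from $h(p)\le1$. If $p<e^{-L}$, concavity of the logarithm gives $\lambda_k\ge pLe^L/2$. Then $h(p)\le8Le^{-L}\lambda_k\le5\lambda_k/L$. This proves (8).

**The recurrence.** We have $H_k-H_{k-1}=\mathbb Eh(p)\le1\le K$. Put $Y_k=H_k+2K$. By (7) and (8),
$$Y_k\le\left(1+\frac{20}{Lk}\right)Y_{k-1}+128L^2e^{2L}\,\mathbb E\Delta_k+\frac{2K}m.$$
For $k\le\lceil K\rceil$ we have $Y_k\le4K$. The product of the multipliers over $\lceil K\rceil<k\le m$ is at most $(m/K)^{20/L}=e^{20L}$. By (6), the entropy of $\pi$ is at most
$$e^{20L}\big(6+384L^2e^{2L}\big)K=Ke^{O(L)}\le m\,\varphi(K/m).\qquad\square$$

*Proof of Theorem 5.* Each mistake at least halves the $Q$-probability of the labels seen so far. So there are at most $\log_2(1/Q(X))$ mistakes, where $X$ is the true labeling. By the Sauer–Shelah lemma, there are at most $(n+1)^{d_s}$ candidates for $V_s$. Hence $Q\ge(n+1)^{-d_s}Q_0$, where $Q_0$ is the simulation with the true $V_s$.

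It remains to bound $\ln(1/Q_0(X))$. We work in $G[V_s]$ or $G$, according to the spread model. Let $T$ be the set of susceptible nodes in the sequence.

Fix disjoint $S,R\subseteq T$, let $u=|S|+|R|$, and put
$$K=u\ln(4em/u)+\ln(4/\delta),\qquad\Lambda=K+m\,\varphi(K/m),$$
where the first term of $K$ is zero if $u=0$. Let $\mathcal E(X)$ be the event that, when tests are answered according to $X$, the tracer outputs $X$ and its positive and negative tests are exactly $S$ and $R$. Let $\sigma(X)=\Pr[\mathcal E(X)]$. Then $Q_0(X)\ge2^{-u}\sigma(X)$.

By induction along the sequence, on $\mathcal E(X)$ every node labeled 1 is reached from $S$, every node labeled 0 reaches $R$, and no node labeled 1 reaches one labeled 0. So $\sigma\le\tau$, where $\tau$ is as in Lemma 8 for the sets $S$, $R$ and $T\setminus(S\cup R)$.

Call $X$ *rare* if $\sigma(X)<e^{-\Lambda}$. The rare labelings have total $\sigma$-mass at most $e^{-K}$. Otherwise, normalizing $\sigma$ on them would give a distribution $\pi\le e^K\tau$ with all probabilities below $e^{K-\Lambda}$. Its entropy would exceed $\Lambda-K$, contradicting Lemma 8.

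There are at most $(2em/u)^u$ pairs $(S,R)$ of total size $u$. So the probability that $\mathcal E(X)$ occurs for some pair and some rare $X$ is at most $\sum_u2^{-u}\delta/4\le\delta$. Outside this event, every set of generators yields a labeling with $\ln(1/Q_0(X))\le u+\Lambda$, where $u=U$.

Let $x=(U+\ln(e/\delta))/m$. If $x>1$, the claimed bound exceeds $m$. Otherwise $K/m=O(x\ln(e/x))$, and so $u+\Lambda\le m\,\varphi(x)$ by Section 2.2.

Finally, the edge distribution entered this argument only through $\tau$. In an undirected network, expose the set reached from $S$, and then the set reaching $R$ among the remaining nodes. This examines each edge in at most one direction. So $\tau$ is unchanged if each edge is replaced by two independent directed edges, and the proof applies. □

*Proof of Corollary 6.* Run the learner on the sample. Let $f_k$ be its prediction rule before the $k$-th sample, $\varepsilon_k$ the error of $f_k$ under $\mathcal D$, and $M_k$ the indicator of a mistake at step $k$. Output the majority vote of $f_1,\dots,f_m$. Its error is at most $\frac2m\sum_k\varepsilon_k$.

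Given $G$, the generators and the earlier samples, $\mathbb E\,e^{\varepsilon_k/2-M_k}\le1$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\sum_k\varepsilon_k\le2\sum_kM_k+2\ln(2/\delta).$$
Theorem 5, applied conditionally on the sampled nodes with failure probability $\delta/2$, gives the first claim. For the second, take $\delta=\min\{1,(\mathbb EU+1)/m\}$, and use Jensen's inequality and Section 2.2. □

## C Omitted Proofs from Section 4

For $T\subseteq V$, let $\rho_T$ be the largest number of nodes of $T$ none of which reaches another in $G$. Let $w=\max_{|T|\le m}\mathbb E\rho_T$.

**Lemma 11.** *In the setting of Section 4, $\mathbb EU\le4w\ln(1+m/w)$.*

*Proof.* Condition on $G$, the generators and the multiset $T$ of samples. By Dilworth's theorem, the samples split into at most $2\rho_T$ chains, each with a constant label. A tested sample is a record among the members of its chain seen so far: the most upstream if the label is 1, and the most downstream if it is 0.

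In random order, a chain of length $\ell$ has at most $\sum_{j\le\ell}1/j\le2\ln(1+\ell)$ records in expectation. By concavity, the total is at most $4\rho_T\ln(1+m/\rho_T)$. This is concave and increasing in $\rho_T$, so Jensen's inequality finishes the proof. □

*Proof of Theorem 9.* The first inequality is immediate. Let $x=w/m$. Corollary 6 and Lemma 11 give $e_{\rm hid}(m)\le\varphi(x)$. We show that
$$y:=e_{\rm obs}(m)+1/m=\Omega\big(x/\ln(e/x)\big).$$
If $y\le1$, this implies $x=O(y\ln(e/y))$, and hence $\varphi(x)\le\varphi(y)$. If $y>1$, the theorem is trivial.

Let $T$ attain $w$. Given $G$, divide $T$ into classes of mutually reachable nodes, and select $\rho_T$ classes none of which reaches another. Let $\ell=\lceil\log_2(2/x)\rceil$. At most $w/2$ classes have more than $2^\ell$ nodes.

Choose $j$ uniformly from $\{0,\dots,\ell\}$, and form $T'$ by keeping each node of $T$ with probability $2^{-j}$. Call a node of $T'$ *solitary* if it is the only node kept from a selected class. A selected class of size $s\le2^\ell$ yields a solitary node with probability at least $1/(2e(\ell+1))$, as the case $j=\lceil\log_2s\rceil$ shows. So some fixed $T'$ has at least $w/(4e(\ell+1))$ solitary nodes in expectation over $G$.

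Let $\mathcal D$ put mass $1/(2m)$ on each node of $T'$, and add the remaining mass to one of them. Make each solitary node a generator according to an independent fair coin. Also make a generator of every node that is reachable from a solitary node and does not reach it back. Each solitary node's label is then its own coin, and no other label in $T'$ depends on the coins.

A node of mass $1/(2m)$ is unsampled with probability at least $1/2$. If it is solitary, it is then misclassified with probability $1/2$, even by a learner that sees $G$. Hence
$$e_{\rm obs}(m)\ge\frac1{8m}\left(\frac{w}{4e(\ell+1)}-1\right).\qquad\square$$

*Proof of Theorem 10.* For an integer $d\ge1$, let $b=4^{d+1}$. Choose $q\in[1/b,2/b]$ with $(1-q^2)^b=1-q$. Such a $q$ exists, since the left side is at least the right side at $1/b$, and at most the right side at $2/b$.

**The network.** A gadget has an entry and an exit, and it *fails* if the entry does not reach the exit. The gadget $\Gamma_1$ is a path of $b$ edges, each absent with probability $q^2$. The gadget $\Gamma_{i+1}$ consists of $b$ blocks in series, where a block is two copies of $\Gamma_i$ in parallel. By the choice of $q$, every gadget fails with probability $q$.

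The network consists of $b$ copies of $\Gamma_d$ in series, and its entry is the only generator. We add the reverse of every edge with probability 1. This does not change whether any gadget fails.

The network contains $M=b(2b)^{d-1}$ copies of $\Gamma_1$. They form $2^{d-1}$ entry-to-exit paths, with each copy on exactly one path. Choose $d$ maximal with $M\le2m$, so that $d=\Theta(\sqrt{\log m})$.

**The observed network is easy.** The reversed paths are always live, so $\rho_V\le2^d$.

Call a failed $\Gamma_1$ *clean* if exactly one of its edges is absent. Call a failed $\Gamma_{i+1}$ *clean* if exactly one block fails and both halves of that block are clean. After the first failure in a series, another occurs with probability at most $q$. By induction, a failed $\Gamma_i$ is therefore unclean with probability at most $(2^i-1)q$.

A working gadget or block is strongly connected. In a clean gadget, every node is strongly connected to the entry or to the exit. So if all failed copies of $\Gamma_d$ are clean, then $\rho_V=1$. It follows that
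$$\mathbb E\rho_V\le1+2^d\cdot bq\cdot2^dq\le2.$$
Lemma 11 gives $\mathbb EU=O(\log m)$. Among $m+1$ samples, at most $2\rho_V$ have labels that cannot be deduced from $G$ and the other labels. By exchangeability, $e_{\rm obs}(m)\le4/m$.

**The hidden network is hard.** Let $\mathcal D$ put mass $1/(2m)$ on the midpoint of each copy of $\Gamma_1$, and the remaining mass on the generator. Tell the learner which copies of $\Gamma_1$ fail. This determines which of their entries and exits are reached.

Call a copy a *frontier* if its entry is reached and its exit is not. The midpoint labels of all other copies are determined. The midpoint labels of frontiers are conditionally independent. Each is 1 exactly when the first half of its path is live, which has conditional probability
$$\frac{\sqrt{1-q}\,\big(1-\sqrt{1-q}\big)}{q}=\frac{\sqrt{1-q}}{1+\sqrt{1-q}}\in\left[\frac13,\frac12\right].$$

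With probability $1-(1-q)^b\ge1/2$, the exit of the network is not reached. Each of the $2^{d-1}$ paths then contains a frontier. Each frontier midpoint is unsampled with probability at least $1/2$, and in that case is misclassified with probability at least $1/3$. So the expected error of any learner is at least
$$\frac12\cdot2^{d-1}\cdot\frac16\cdot\frac1{2m}=\frac{2^d}{48m}=\frac{e^{\Omega(\sqrt{\log m})}}m.\qquad\square$$
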